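# Primal-dual uniqueness for all objectives in continuous linear semi-infinite programming

Claude

*Autonomous unpublished manuscript*

In this paper we fix the constraints of a continuous linear semi-infinite program in at least two variables and let the objective vary. We ask when every non-zero objective has at most one primal optimal solution and every dual consistent objective has exactly one dual optimal solution. For an infinite compact metrizable index set, this holds for most consistent systems, in the sense of Baire category, if and only if there are no isolated indices. Our main results concern uniformly perfect compact index sets in $\mathbb{R}^d$, with coefficients that are Hölder of order $H\in(0,1)$ and are all perturbed by independent fractional Brownian fields of index $H$. We prove that the property then holds almost surely whenever the perturbed system is consistent. If the feasible set is also bounded, the modulus of continuity of the primal solution, as a function of the unit objective vector, has exact order $\log\log(1/\delta)/\log(1/\delta)$. The proof shows that the convex hull of the perturbed coefficients has a $\mathcal C^1$ boundary, which extends a theorem of Alexander and Eldan on Brownian motion.

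## 1 Introduction

Let $T$ be an infinite compact metrizable space and let $n\ge2$. A *system* $(a,b)\in\mathcal C(T)^n\times\mathcal C(T)$ and an *objective* $c\in\mathbb R^n$ determine the linear semi-infinite programming (LSIP) problem

$$P:\quad \operatorname{Min}\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ \ t\in T,$$

and its Haar dual

$$D:\quad \operatorname{Max}\ \sum_{t\in T}\lambda_tb_t\quad\text{s.t.}\quad\sum_{t\in T}\lambda_ta_t=c,\ \ \lambda\ge0,$$

where $\lambda$ has finite support. We write $F$ for the feasible set of $P$ and $M:=\operatorname{cone}\{a_t,\ t\in T\}$. Thus $D$ is consistent exactly when $c\in M$.

Goberna and Todorov [11] proved that most bounded triples $(a,b,c)$ have non-empty bounded primal and dual optimal sets. Generic strong uniqueness of the primal solution had been obtained in [13] and [6], and generic uniqueness of saddle points was studied in [14]. In these results the objective is perturbed together with the constraints. They do not cover an objective chosen once the constraints are known, as happens in parametric analysis, or when $D$ is a moment problem and $c$ is the vector of observed moments.

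We look for a statement with no exceptional objectives. A consistent system is said to have *property (U)* if it satisfies the Slater condition and:

- (U1) for every $c\neq0$, $P$ has exactly one optimal solution if $c\in\operatorname{int}M$, and none otherwise;
- (U2) for every $c\in M$, $D$ has exactly one optimal solution.

This is a semi-infinite phenomenon. If $F$ has a facet, its inner normal violates (U1).

We first show that (U) holds for all consistent systems outside a meagre set if and only if $T$ has no isolated points (Theorem 3.1). The main part of the paper deals with random perturbations. Suppose that $T\subset\mathbb R^d$ is uniformly perfect (for instance, connected), that the nominal coefficients are Hölder of order $H\in(0,1)$ (for instance, Lipschitz), and that independent fractional Brownian fields of index $H$, with an arbitrarily small common amplitude, are added to all of them. Then, almost surely, the system is inconsistent or has property (U) (Theorem 4.4). When $F$ is non-empty and bounded, the optimal solution $x(c)$ satisfies

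$$\sup\{|x(c^1)-x(c^2)|:\ |c^1|=|c^2|=1,\ |c^1-c^2|\le\delta\}\ \asymp\ \psi(\delta):=\frac{\log\log(1/\delta)}{\log(1/\delta)}$$

as $\delta\to0$ (Theorem 5.1). The order is the same for all $n$, $d$ and $H$.

Condition (U1) follows from smoothness of the convex hull of the coefficient vectors. Wieacker [15] showed that the convex hull of a typical compact set is smooth, and the first part of the proof of Theorem 3.1 adapts this to continuous maps. Smoothness of the convex hull of planar Brownian motion goes back to Lévy; see [8], and [5] for the behaviour at the point extreme in a fixed direction. Alexander and Eldan [2] proved it in every dimension. Theorem 4.3 extends their result to fractional fields with a multidimensional parameter and a Hölder drift, and gives a uniform modulus for the normal. We know of no earlier result of this kind for such fields.

No Markov property is available here. We count approximate cone points by a first moment argument, as Evans [9] did for Brownian motion. They are compared with true maximizers by Cameron–Martin shifts, an idea from the study of persistence probabilities ([12], [3]). The upper bound comes from a loss at each scale that is linear in the angle between two directions. The lower bound uses a switching argument of the kind common in combinatorics.

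Section 2 collects the tools. Section 3 contains the category result, Section 4 the almost sure uniqueness, and Section 5 the exact modulus.

## 2 Preliminaries

We denote the Euclidean norm by $|\cdot|$. Let $N\ge2$ and $Y\in\mathcal C(T)^N$. An index $t$ is a *$\delta$-maximizer* for a unit vector $w$ if $w'Y_t\ge\max_{s\in T}w'Y_s-\delta$, and a *maximizer* if this holds with $\delta=0$. We call $Y$

- *smooth* if no index is a maximizer for two different unit vectors;
- *simplicial* if, whenever $w\ne0$ and $w'Y\le0$ on $T$, the family $(Y_t: w'Y_t=0)$, indexed by $t$, is linearly independent.

For a system $Y=(a,b)$ we put $S_t(x):=a_t'x-b_t$ and $w(x):=(-x,1)/\sqrt{1+|x|^2}$. The map $w(\cdot)$ is bi-Lipschitz on bounded sets, and

$$x\in F,\ \ S_t(x)\le\delta\quad\Longrightarrow\quad t\text{ is a $\delta$-maximizer for }w(x).\tag{1}$$

The index $t$ is *active* at $x\in F$ if $S_t(x)=0$. A *Slater point* is a point of $F$ with no active index.

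We use the following facts (see [10] and [11, Section 2]). A Slater point exists if and only if $0\notin\operatorname{conv}\{(a_t,b_t),\ t\in T\}$. In that case $D$ is solvable, with no duality gap, for every $c\in M$, and $P$ is solvable for every $c\in\operatorname{int}M$. A non-empty $F$ is bounded if and only if $M=\mathbb R^n$.

**LEMMA 2.1** *Suppose that $F\neq\emptyset$, that $(a,b)$ is smooth, and that both $(a,b)$ and $a$ are simplicial. Then the system has property (U).*

*Proof* If $0$ were a convex combination, with positive weights, of some vectors $(a_t,b_t)$, their indices would be active at every point of $F$. This is impossible because $(a,b)$ is simplicial. So the Slater condition holds.

Let $x^1,x^2$ be optimal for $c\ne0$. Their midpoint is not interior to $F$, so it has an active index. That index is active at both points, and smoothness gives $x^1=x^2$. If $c\notin\operatorname{int}M$, there is $y\neq0$ with $c'y\le0$ and $a_t'y\ge0$ for all $t$. Adding $y$ to an optimal solution would give another one, so there is none. This proves (U1).

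Let $c\in\operatorname{int}M$ and let $x$ be optimal for $P$. Every dual optimal solution is supported by the indices active at $x$. For these indices the vectors $(a_t,a_t'x)$ are linearly independent, hence so are the $a_t$, and the dual solution is unique. If $c\in M\setminus\operatorname{int}M$, the vector $y$ above satisfies $c'y=0$. Every dual feasible solution is then supported by $\{t:a_t'y=0\}$, and uniqueness follows because $a$ is simplicial. □

We now describe the random model. A compact set $T\subset\mathbb R^d$ with more than one point is *uniformly perfect* if there is $\kappa\in(0,1)$ such that, for all $z\in T$ and $0<\rho\le\operatorname{diam}T$, some $s\in T$ satisfies $\kappa\rho\le|s-z|\le\rho$. A *fractional Brownian field* of index $H\in(0,1)$ is a continuous centred Gaussian field $B$ on $\mathbb R^d$ with $\mathbb E(B_s-B_t)^2=|s-t|^{2H}$. We take it to vanish at a fixed point $o\notin T$.

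By a *fractional perturbation* in $\mathbb R^N$ we mean a random map

$$Y=\bar Y+\sigma(B^1,\dots,B^N)$$

on a uniformly perfect compact set $T\subset\mathbb R^d$. Here $\bar Y$ is non-random and Hölder of order $H$, $\sigma>0$, and $B^1,\dots,B^N$ are independent copies of $B$.

After rescaling $T$ and $Y$, we may and do assume in the proofs that $\operatorname{diam}T=1$ and $\sigma=1$. The letters $C$ and $\beta$ denote positive non-random constants that depend only on the model and may change from line to line. We fix a smooth $\varphi:\mathbb R^d\to[0,1]$ with $\varphi(t)=1$ for $|t|\le1$ and $\varphi(t)=0$ for $|t|\ge2$. For $k\ge1$, $Z_k$ is a maximal $2^{-k}$-separated subset of $T$, so that $\#Z_k\le e^{Ck}$.

Standard facts on Gaussian fields can be found in [1], [4] and [7]. The usual modulus of continuity of $B$ shows that, almost surely, for all large $k$,

$$|Y_s-Y_t|\le k\max\{|s-t|,2^{-k}\}^H\qquad\text{for all }s,t\in T.\tag{2}$$

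Let $(\mathcal H,\|\cdot\|)$ be the Cameron–Martin space of $B$ restricted to $T$. The spectral density of $B$ is a constant multiple of $|\zeta|^{-2H-d}$. Hence, for $h\in\mathcal C_c^\infty(\mathbb R^d)$,

$$\|h-h(o)\|^2\le C\int|\hat h(\zeta)|^2|\zeta|^{2H+d}\,d\zeta.\tag{3}$$

Since $o\notin T$, it follows that $\mathcal H$ contains the constants, and so the restrictions of all smooth functions.

**LEMMA 2.2** *Let $\mu$ be the law of $f+B$ on $\mathcal C(T)$, where $f\in\mathcal C(T)$. For every Borel set $A$, every $h\in\mathcal H$ and every $\alpha\ge0$,*

$$\mu(A)\le e^{\alpha\|h\|+\|h\|^2/2}\,\mu(A+h)+e^{-\alpha^2/2}.$$

*Proof* By the Cameron–Martin formula, $\mu(A+h)=\int_Ae^{-\|h\|G-\|h\|^2/2}\,d\mu$ for a standard normal variable $G$. Restrict the integral to $\{G\le\alpha\}$. □

For $z\in T$ and $j\ge0$, define the normalized oscillation

$$O_j(z):=2^{jH}\max\{|Y_s-Y_z|:\ s\in T,\ |s-z|\le2^{-j}\}.$$

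**LEMMA 2.3** *(i) For each $\chi\in\mathcal C_c^\infty(\mathbb R^d)$ there is $C_\chi$ such that, for all $k$, all $z_j\in\mathbb R^d$ and all real $u_j$,*

$$\Big\|\sum_{j=0}^ku_j2^{-jH}\chi\big(2^j(\cdot-z_j)\big)\Big\|\le C_\chi\Big(\sum_{j=0}^ku_j^2\Big)^{1/2}.$$

*(ii) Let $Y$ be a fractional perturbation. For each $\alpha>0$ there is $C_\alpha$ such that, for all $z\in T$ and $k\ge1$,*

$$\mathbb P\Big(\sum_{j=0}^kO_j(z)^2>C_\alpha k\Big)\le e^{-\alpha k}.$$

*Proof* Suppose that $0\le g(\zeta)\le C\min\{|\zeta|^\beta,|\zeta|^{-\beta}\}$. Then $\sum_jg(2^{-j}\zeta)$ is bounded, and $\int g(2^{-j}\zeta)|\zeta|^{-d}d\zeta$ is finite and independent of $j$. The Cauchy–Schwarz inequality gives

$$\int\Big(\sum_j|u_j|\,g(2^{-j}\zeta)\Big)^2|\zeta|^{-d}\,d\zeta\le C\sum_ju_j^2.\tag{4}$$

(i) Call the sum $h$. Apply (3) and (4) with $g(\zeta)=|\hat\chi(\zeta)||\zeta|^{H+d}$, and note that $|h(o)|\le\max|\chi|\sum_j|u_j|2^{-jH}$.

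(ii) The map $\bar Y$ contributes a bounded amount to each $O_j(z)$, so it suffices to treat a single field $B$. Then $(\sum_jO_j(z)^2)^{1/2}$ is the supremum of the Gaussian variables

$$\sum_ju_j2^{jH}(B_{s_j}-B_z),\qquad\sum_ju_j^2\le1,\quad s_j\in T,\quad|s_j-z|\le2^{-j}.$$

Its expectation is at most $C\sqrt k$, by self-similarity and stationarity of the increments. Each of these variables has variance at most $C$, by (4) with $g(\zeta)=\min\{2,|\zeta|\}|\zeta|^{-H}$. The Borell–TIS inequality completes the proof. □

Let $\Phi$ be the standard normal distribution function.

**LEMMA 2.4** *For each $U\ge0$ there is $\gamma>0$ with the following property. If $G_1,G_2$ are jointly normal standard variables with correlation $\cos\theta$, $0<\theta\le\pi$, and $u_1,u_2\in[-\infty,\infty)$ satisfy $\min\{u_1,u_2\}\le U$, then*

$$\mathbb P(G_1\le u_1,\ G_2\le u_2)\le e^{-\gamma\theta}\sqrt{\Phi(u_1)\Phi(u_2)}.$$

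*Proof* The left-hand side is non-increasing in $\theta$ by Slepian's inequality, so we may assume $\theta\le\pi/2$. We may also assume $-\infty<u_1\le u_2$. Since $\Phi$ is log-concave, the derivative of $\log\Phi$ is at least some $\gamma_0>0$ on $(-\infty,U+2]$.

If $u_2\ge u_1+\theta$, the probability is at most $\Phi(u_1)\le e^{-\gamma_0\theta/2}\sqrt{\Phi(u_1)\Phi(u_2)}$.

If $u_2<u_1+\theta$, write $G_2=G_1\cos\theta+G\sin\theta$, with $G$ standard normal and independent of $G_1$. We have

$$u_1(1-\cos\theta)+\theta(1+\cos\theta)\le(U+\pi)\sin\theta.$$

So $G_2>u_2$ whenever $u_1-\theta<G_1\le u_1$ and $G>U+\pi$. The probability in the statement is therefore at most

$$\Phi(u_1)\big[1-(1-e^{-\gamma_0\theta})(1-\Phi(U+\pi))\big],$$

which gives the claim. □

## 3 The generic systems

**THEOREM 3.1** *Let $T$ be an infinite compact metrizable space and $n\ge2$. The consistent systems without property (U) form a meagre subset of $\mathcal C(T)^{n+1}$ if and only if $T$ has no isolated points.*

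*Proof* Suppose that $T$ has no isolated points, and fix a metric on it. By Lemma 2.1 it suffices to show, for every $N\ge2$, that the non-smooth maps and the non-simplicial maps form meagre subsets of $\mathcal C(T)^N$.

*Smoothness.* Let $\mathcal A_m$ be the closed set of maps for which two unit vectors at distance at least $1/m$ have a common maximizer. Given $Y$ and $\varepsilon>0$, let $Q$ be the closed $\varepsilon$-neighbourhood of $\operatorname{conv}Y(T)$. Each boundary point of $Q$ has a single outer unit normal. By compactness, a map whose convex hull is close enough to $Q$ in the Hausdorff metric lies outside $\mathcal A_m$.

Choose a finite subset $V$ of the open $\varepsilon$-neighbourhood of $Y(T)$ with $\operatorname{conv}V$ that close to $Q$. Non-empty open subsets of $T$ are infinite, so there are distinct indices $t_v$, $v\in V$, with $|v-Y_{t_v}|<\varepsilon$. Take continuous $f_v:T\to[0,1]$ with disjoint supports and $f_v(t_v)=1$, and put $\tilde Y:=Y+\sum_vf_v\,(v-Y_{t_v})$. This map is within $\varepsilon$ of $Y$, and $V\subset\tilde Y(T)\subset Q$. Hence $\mathcal A_m$ is nowhere dense.

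*Simpliciality.* Let $\mathcal B_m$ be the set of maps for which there are a unit vector $w$ with $w'Y\le0$ and at most $N$ indices, at mutual distances at least $1/m$, whose vectors $Y_t$ are orthogonal to $w$ and linearly dependent. These sets are closed and cover the non-simplicial maps.

Given $Y$ and $\varepsilon>0$, take a minimal finite cover of $T$ by open sets of diameter less than $1/m$ on which $Y$ oscillates by less than $\varepsilon$. Let $(f_j)$ be a subordinate partition of unity. By minimality, $f_j(t_j)=1$ for some $t_j$. Choose vectors $y_j$ within $\varepsilon$ of $Y_{t_j}$ such that any $N$ or fewer of them are linearly independent. Then $\tilde Y:=\sum_jf_jy_j$ is within $2\varepsilon$ of $Y$.

If $w\neq0$ and $w'\tilde Y\le0$, then $w'y_j\le0$ for all $j$, and the $y_j$ orthogonal to $w$ are linearly independent. Each $\tilde Y_t$ orthogonal to $w$ is a convex combination of them, and indices at distance at least $1/m$ involve disjoint sets of $j$. So $\tilde Y\notin\mathcal B_m$, and $\mathcal B_m$ is nowhere dense.

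*The converse.* Let $t_0$ be isolated. Put $(a_{t_0},b_{t_0})=((1,0,\dots,0),0)$ and $(a_t,b_t)=(0,-1)$ for $t\ne t_0$. For every system close to this one, $F$ coincides in the unit ball with a half-space whose boundary passes near the origin. Hence (U1) fails on a non-empty open set of consistent systems. □

The systems built from partitions of unity above have polyhedral feasible sets. Thus, unlike the property studied in [11], property (U) holds on no non-empty open set.

## 4 The randomly perturbed systems

In this section $Y$ is a fractional perturbation in $\mathbb R^N$, $N\ge2$. For large $k$ put

$$r:=2^{-k},\qquad R:=k^{3/H}r,$$

and let $W_k$ be a $k^{-3}$-net of the unit sphere with $\#W_k\le k^C$. For $z\in Z_k$ and a unit vector $w$, consider the event

$$A_k(z,w):=\big\{w'(Y_s-Y_z)\le k^{-1}|s-z|^H\ \text{ for all }s\in T\text{ with }|s-z|\ge R\big\}.$$

Suppose that (2) holds and $k\ge3$. Then

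$$t\text{ is an $r^H$-maximizer for }\tilde w,\quad|t-z|\le r,\quad|w-\tilde w|\le k^{-3}\quad\Longrightarrow\quad A_k(z,w)\text{ occurs}.\tag{5}$$

Indeed, for $|s-z|\ge R$,

$$w'(Y_s-Y_z)\le\tilde w'(Y_s-Y_t)+|Y_t-Y_z|+k^{-3}|Y_s-Y_z|\le(1+k)r^H+k^{-2}|s-z|^H\le3k^{-2}|s-z|^H.$$

For a non-empty compact $V\subset T$, let $E(V)$ be the set of $t\in V$ at which $w'Y$ attains its maximum over $V$ for some $w\neq0$.

**LEMMA 4.1** *(i) For all large $k$ and all unit vectors $w$, $\ \sum_{z\in Z_k}\mathbb P(A_k(z,w))\le k^C$.*

*(ii) For each non-empty compact $V\subset T$, the set $Y(E(V))$ has upper box dimension zero almost surely.*

*Proof* (i) Put

$$h_z:=-\frac4k\sum_{j=0}^k2^{-jH}\big(1-\varphi(2^j(\cdot-z))\big).$$

Then $h_z(z)=0$, and $\|h_z\|\le Ck^{-1/2}$ by Lemma 2.3(i). If $s\in T$ and $|s-z|\ge R$, the term with $2^{1-j}\le|s-z|<2^{2-j}$ shows that $h_z(s)<-k^{-1}|s-z|^H$.

Let $\mathcal D_z\subset\mathcal C(T)$ be the set of functions all of whose maximum points lie at distance less than $R$ from $z$. On $A_k(z,w)$ we have $w'Y+h_z\in\mathcal D_z$. The field $w'Y$ has the law of $w'\bar Y+B$. Apply Lemma 2.2 with $\alpha=C\sqrt k$ so large that $e^{-\alpha^2/2}\#Z_k\le1$. Since $\alpha\|h_z\|$ is bounded,

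$$\sum_z\mathbb P(A_k(z,w))\le1+C\sum_z\mathbb P(w'Y\in\mathcal D_z).$$

A function belongs to at most $(1+2R/r)^d\le k^C$ of the sets $\mathcal D_z$, which proves (i).

(ii) Take first $V=T$. By (i), the expected number of $z\in Z_k$ for which some $A_k(z,w)$, $w\in W_k$, occurs is at most $k^C$. By Markov's inequality and the Borel–Cantelli lemma, this number is almost surely at most $k^{C+2}$ for all large $k$. By (5) and (2), $Y(E(T))$ is then covered by $k^{C+2}$ balls of radius $k2^{-kH}$. Uniform perfectness has not been used, so the whole argument applies with $V$ in place of $T$. □

The next estimate is the main step. Its linear dependence on $\theta$ is what produces the exact modulus.

**LEMMA 4.2** *For all large $k$ and all unit vectors $w_1,w_2$ making an angle $\theta\in(0,\pi]$,*

$$\sum_{z\in Z_k}\mathbb P\big(A_k(z,w_1)\cap A_k(z,w_2)\big)\le k^Ce^{-\beta\theta k}.$$

*Proof* Fix $z\in Z_k$. By uniform perfectness, choose $s_i\in T$, $i\ge1$, such that $\rho_i:=|s_i-z|$ lies between $\kappa(\kappa/4)^i$ and $(\kappa/4)^i$. Then $\rho_{i+1}\le\rho_i/4$. Let $\ell$ be the largest integer with $\kappa(\kappa/4)^\ell\ge R$, so that $\beta k\le\ell\le k$. For $i\le\ell$, define the integer $j_i$ by $\rho_i/8<2^{-j_i}\le\rho_i/4$ and put

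$$h_i:=2^{-j_iH}\varphi\big(2^{j_i}(\cdot-s_i)\big).$$

The $j_i$ are distinct and lie in $[3,k]$. The function $h_i$ is supported in $\{s:\rho_i/2\le|s-z|\le3\rho_i/2\}$. Hence the $h_i$ have disjoint supports and vanish at $z$.

*One independent variable for each scale.* The field $B$ is the sum of a standard Gaussian vector of the subspace $\operatorname{span}\{h_i\}\subset\mathcal H$ and an independent continuous field. By Lemma 2.3(i), $u\mapsto C_\varphi^{-1}\sum_iu_ih_i$ is a contraction from $\mathbb R^\ell$ into this subspace. The image of a standard Gaussian vector under a contraction has covariance at most the identity, so it can be split off as an independent summand. Doing this for each coordinate, we may realize $Y$ as

$$Y=X+C_\varphi^{-1}\sum_{i=1}^\ell h_i\Gamma_i,$$

where the $\Gamma_i$ are standard normal vectors in $\mathbb R^N$, $X$ is a continuous field, and all of these are independent.

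Since the supports are disjoint,

$$A_k(z,w)=A^0(w)\cap\bigcap_{i=1}^\ell\{w'\Gamma_i\le u_i(w)\}.$$

Here $A^0(w)$ collects the inequalities at the points where all the $h_i$ vanish, and

$$u_i(w):=C_\varphi\inf\Big\{\frac{k^{-1}|s-z|^H-w'(X_s-X_z)}{h_i(s)}:\ s\in T,\ |s-z|\ge R,\ h_i(s)>0\Big\}.$$

Both $A^0(w)$ and $u_i(w)$ depend only on $X$.

*Many thresholds are bounded above.* Put $\Delta_i:=\rho_i^{-H}|X_{s_i}-X_z|$. Taking $s=s_i$ gives $u_i(w)\le C(1+\Delta_i)$. Moreover, $\Delta_i\le C(O_{j_i-3}(z)+|\Gamma_i|)$. By Lemma 2.3(ii) and the exponential tail of the chi-squared distribution, there is $C_1$ such that the event

$$\Omega_z:=\Big\{\sum_{i=1}^\ell\Delta_i^2\le C_1k\Big\}$$

has probability at least $1-e^{-k}/\#Z_k$. This event depends only on $X$. Since $\ell\ge\beta k$, there is a constant $U$ such that, on $\Omega_z$, at least $\ell/2$ of the numbers $u_i(w_1)$ are at most $U$.

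*Conclusion.* Write $A_1,A_2$ for the two events in the statement and condition on $X$. Apply Lemma 2.4 to the factors with $u_i(w_1)\le U$. For the other factors, bound the probability of an intersection by the geometric mean of the two probabilities. On $\Omega_z$ we obtain

$$\mathbb P(A_1\cap A_2\mid X)\le e^{-\gamma\theta\ell/2}\sqrt{\mathbb P(A_1\mid X)\,\mathbb P(A_2\mid X)}.$$

Hence $\mathbb P(A_1\cap A_2)\le e^{-\beta\theta k}(\mathbb P(A_1)+\mathbb P(A_2))+e^{-k}/\#Z_k$. Sum over $z$ and use Lemma 4.1(i). □

**THEOREM 4.3** *Let $Y$ be a fractional perturbation in $\mathbb R^N$, $N\ge2$. There is a non-random $L$ such that, almost surely, for all sufficiently small $\delta>0$, any two unit vectors with a common $\delta$-maximizer are at distance at most $L\psi(\delta)$.*

*In particular, almost surely, $Y$ is smooth and $\operatorname{conv}Y(T)$ is a convex body with $\mathcal C^1$ boundary, whose outer unit normal has modulus of continuity at most $L\psi(\delta)$ for small $\delta$.*

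*Proof* Put $\theta_k:=L_0(\log k)/k$. Consider the event that $A_k(z,w_1)\cap A_k(z,w_2)$ occurs for some $z\in Z_k$ and some $w_1,w_2\in W_k$ making an angle at least $\theta_k$. By Lemma 4.2 its probability is at most $k^{C-\beta L_0}$, which is summable for large $L_0$. So, almost surely, for all large $k$ this event fails and (2) holds.

Given a small $\delta$, choose $k$ with $2^{-(k+1)H}<\delta\le2^{-kH}$. By (5), two unit vectors with a common $\delta$-maximizer are at distance at most $\theta_k+2k^{-3}\le L\psi(\delta)$. Letting $\delta\to0$ shows that $Y$ is smooth. In particular $Y(T)$ lies in no hyperplane, so $Q:=\operatorname{conv}Y(T)$ has interior points.

Let $w_1,w_2$ be outer unit normals of $Q$ at boundary points $y_1,y_2$ with $|y_1-y_2|\le\delta$. Then

$$(w_1+w_2)'y_1\ge\max w_1'Y+\max w_2'Y-\delta.$$

The same inequality holds with some $Y_t$ in place of $y_1$, and this $t$ is a $\delta$-maximizer for both vectors. The remaining assertions follow. □

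The conclusion is invariant under translations of $Y$. Hence $T=[0,1]$, $H=1/2$ and $\bar Y=0$ give the smoothness theorem of [2].

Recall that a solution $x^*$ of $P$ is *strongly unique* if $c'(x-x^*)\ge\gamma|x-x^*|$ on $F$ for some $\gamma>0$.

**THEOREM 4.4** *Let $(a,b)$ be a fractional perturbation in $\mathbb R^{n+1}$, $n\ge2$. Almost surely, if the system is consistent, then it has property (U), and $P$ has a strongly unique solution for all $c\in\operatorname{int}M$ outside a set of Hausdorff dimension at most $n-1$.*

*Proof* The map $a$ is a fractional perturbation in $\mathbb R^n$. By Lemma 2.1 and Theorem 4.3, (U) follows once we show that every fractional perturbation $Y$ in $\mathbb R^N$, $N\ge2$, is almost surely simplicial.

Suppose that $Y$ is not simplicial, and take a minimal dependent family as in the definition. It lies in a hyperplane, so it has at most $N$ members. Thus there are distinct $t_1,\dots,t_q\in E(T)$, $q\le N$, with $Y_{t_1}\in\operatorname{span}\{Y_{t_2},\dots,Y_{t_q}\}$. For some $z\in\mathbb Q^d$ and rational $\rho>0$, the sets

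$$V_1:=\{t\in T:|t-z|\le\rho\},\qquad V_2:=\{t\in T:|t-z|\ge2\rho\}$$

are non-empty, $t_1\in E(V_1)$ and $t_2,\dots,t_q\in E(V_2)$. It suffices to show that this has probability zero for fixed $z$ and $\rho$.

Let $h:=\varphi((\cdot-z)/\rho)\in\mathcal H$. Write $Y=X+h\Gamma$, where $\Gamma$ is a non-degenerate normal vector in $\mathbb R^N$ independent of $X$. Then $Y=X+\Gamma$ on $V_1$ and $Y=X$ on $V_2$. So the compact sets $X(E(V_1))$ and $X(E(V_2))$ depend only on $X$. By Lemma 4.1(ii), they have upper box dimension zero almost surely. The event in question forces $\Gamma$ to belong to

$$\Big\{-y_0+\sum_{i=1}^{N-1}\nu_iy_i:\ y_0\in X(E(V_1)),\ y_i\in X(E(V_2)),\ \nu\in\mathbb R^{N-1}\Big\}.$$

This set has Hausdorff dimension at most $N-1$, so it is Lebesgue null. It is independent of $\Gamma$, and the event therefore has probability zero.

Finally, let $c\in\operatorname{int}M$, and let $x^*$ and $\lambda$ be primal and dual optimal solutions. The vectors $a_t$ with $\lambda_t>0$ are linearly independent, and their indices lie in $E(T)$, taken for $Y=(a,b)$. For $x\in F$,

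$$c'(x-x^*)=\sum_t\lambda_t|a_t'(x-x^*)|.$$

If there are $n$ such vectors, this gives strong uniqueness. Otherwise $c$ lies in the span of $n-1$ points of $a(E(T))$. By Lemma 4.1(ii), the union of these spans has Hausdorff dimension at most $n-1$. □

## 5 The modulus of continuity of the optimal solution

If a system has property (U) and $F$ is bounded, every $c\neq0$ has a unique primal optimal solution $x(c)$. Put

$$\omega(\delta):=\sup\{|x(c^1)-x(c^2)|:\ |c^1|=|c^2|=1,\ |c^1-c^2|\le\delta\}.$$

**THEOREM 5.1** *Let $(a,b)$ be a fractional perturbation in $\mathbb R^{n+1}$, $n\ge2$. Almost surely, if $F$ is non-empty and bounded, then*

$$0<\liminf_{\delta\to0}\frac{\omega(\delta)}{\psi(\delta)}\le\limsup_{\delta\to0}\frac{\omega(\delta)}{\psi(\delta)}<\infty.$$

*Proof* Constants implicit in $O(\cdot)$ may depend on the realization of $(a,b)$, except in probability bounds.

**The upper bound.** Let $c^1,c^2$ be unit vectors with $|c^1-c^2|\le\delta$. Put $x^i:=x(c^i)$, and let $\lambda$ be the dual solution for $c^1$. Then

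$$\sum_t\lambda_tS_t(x^2)=(c^1)'(x^2-x^1)\le(c^1-c^2)'(x^2-x^1)\le\delta\operatorname{diam}F,$$

while $\sum_t\lambda_t\ge1/\max_t|a_t|$. So some index active at $x^1$ has $S_t(x^2)=O(\delta)$. By (1) and Theorem 4.3, $|x^1-x^2|=O(\psi(\delta))$.

**The lower bound.** By Theorem 4.4, it suffices to work on the event that $M=\mathbb R^n$ and that a fixed $x^0\in\mathbb Q^n$ is a Slater point.

We condition on $a$, which is independent of $b$, and write $\mu$ for the law of $b$. From now on, $O_j(z)$ denotes the normalized oscillation of $a$. By Lemma 2.3(ii) and the Borel–Cantelli lemma, we may assume that

$$\sum_{j=0}^kO_j(z)^2\le Ck\qquad\text{for all large }k\text{ and all }z\in Z_k.\tag{6}$$

Let $\mathcal O:=\{b\in\mathcal C(T):b_t<a_t'x^0\text{ for all }t\}$. For $b\in\mathcal O$ and a unit vector $v$, let $x_v$ be the point where the ray $x^0+\mathbb R_+v$ leaves $F$. Let $\tau_v$ be the lexicographically least index active at $x_v$. Both are Borel functions of the data. We shall use the following observation:

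$$\text{if }h\le0\text{ and }h(\tau_v)=0,\text{ then }b+h\in\mathcal O\text{ has the same }x_v\text{ and }\tau_v\text{ as }b.\tag{7}$$

Indeed, $x_v$ remains feasible, and its set of active indices can only shrink and still contains $\tau_v$.

Given $\varepsilon\in(0,1]$ and integers $0\le p<q$, we say that $b\in\mathcal O$ is *$(p,q)$-steep at $v$* if

$$S_s(x_v)\ge\varepsilon|a_s-a_{\tau_v}|\qquad\text{for all }s\in T\text{ with }2^{-q}<|s-\tau_v|\le2^{-p}.$$

*Step 1: making a system steep.* Partition $T$ into Borel sets $T_z$, $z\in Z_{q+2}$, with $|t-z|\le2^{-q-2}$ on $T_z$. The function $\chi:=\varphi-\varphi(4\,\cdot)$ is non-negative. It equals $1$ for $1/2\le|t|\le1$, and it vanishes for $|t|\le1/4$ and for $|t|\ge2$. Put

$$h_z:=-2\varepsilon\sum_{j=\max\{p-1,0\}}^qO_j(z)\,2^{-jH}\chi\big(2^j(\cdot-z)\big).$$

Then $h_z\le0$, and $h_z$ vanishes on $T_z$ and wherever $|s-z|\ge2^{2-p}$. By (6) and Lemma 2.3(i), $\|h_z\|\le C\varepsilon\sqrt q$ for large $q$.

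Let $\tau\in T_z$ and $s\in T$ satisfy $2^{-q}<|s-\tau|\le2^{-p}$. Then $2^{-j-1}\le|s-z|\le2^{-j}$ for some $j$ in the range of the sum. Since also $|\tau-z|\le2^{-j}$, we get $h_z(s)\le-\varepsilon|a_s-a_\tau|$.

Define $\Psi_v(b):=b+h_z$ when $\tau_v\in T_z$. By (7), $\Psi_v$ preserves $x_v$ and $\tau_v$, and so $\Psi_v(b)$ is $(p,q)$-steep at $v$. For a Borel set $A\subset\mathcal O$, the images of the pieces $A\cap\{\tau_v\in T_z\}$ are disjoint, again because $\tau_v$ is preserved. Apply Lemma 2.2 to each piece, with $\alpha=C\sqrt q$ so large that $e^{-\alpha^2/2}\#Z_{q+2}\le e^{-q}$. Summing gives, for large $q$,

$$\mu(A)\le e^{C_2\varepsilon q}\,\mu(\Psi_v(A))+e^{-q},\tag{8}$$

where $C_2$ does not depend on $v,\varepsilon,p,q$ or $A$.

*Step 2: the coarse scales.* For large $\nu\in\mathbb N$, put

$$k:=16^\nu,\qquad p:=k^{1/2},\qquad m:=k^{1/4},\qquad\varepsilon:=\frac{\log k}{8C_2k}.$$

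Since $n\ge2$, we can fix unit vectors $v_1,\dots,v_m$ at mutual distances at least $1/m$. We abbreviate $x_{v_i},\tau_{v_i}$ to $x_i,\tau_i$.

Apply (8) to the pair $(0,p)$ with $A=\mathcal O$. The set of $b\in\mathcal O$ that are not $(0,p)$-steep at a given $v_i$ has measure at most $C_2\varepsilon p+e^{-p}$. The union of these sets over $i$ has measure $O(k^{-1/4}\log k)$, which is summable in $\nu$.

*Step 3: the fine scales.* Call $b\in\mathcal O$ *separated* if $|\tau_i-\tau_j|>8\cdot2^{-p}$ for all $i\ne j$. Let $A$ be the set of separated $b$ that are $(p,k)$-steep at none of the $v_i$. Let $\Psi_i$ be the map of Step 1 for $v_i$ and the pair $(p,k)$.

For $b\in A$ we have $\Psi_i(b)\le b$, with equality at distance more than $5\cdot2^{-p}$ from $\tau_i$. If $j\ne i$, equality therefore holds within distance $2^{-p}$ of $\tau_j$. By (7), $x_j$ and $\tau_j$ are unchanged, and $\Psi_i(b)$ is still not $(p,k)$-steep at $v_j$. So $\Psi_i(b)$ is $(p,k)$-steep at $v_i$ and at no other $v_j$.

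It follows that $\Psi_1(A),\dots,\Psi_m(A)$ are pairwise disjoint. Averaging (8) over $i$ gives

$$\mu(A)\le\frac{e^{C_2\varepsilon k}}m+e^{-k}=k^{-1/8}+e^{-k},$$

which is again summable in $\nu$.

*Step 4: separation.* Since $F$ contains a ball around $x^0$, the distances $|x_i-x_j|$, $i\ne j$, are at least a positive random constant times $1/m$. Suppose that $|\tau_i-\tau_j|\le8\cdot2^{-p}$ and that $p$ is large. By (2), $\tau_i$ is a $2^{-pH/2}$-maximizer for both $w(x_i)$ and $w(x_j)$. Theorem 4.3 then gives $|x_i-x_j|=O((\log p)/p)=o(1/m)$, a contradiction. So, almost surely on our event, $b$ is separated for all large $\nu$.

Combine this with Steps 2 and 3 and the Borel–Cantelli lemma. Almost surely on our event, for all large $\nu$, $b$ is both $(0,p)$-steep and $(p,k)$-steep at some $v_i$. Thus there are $\bar x\in F$ and an index $\tau$ active at $\bar x$ such that

$$S_s(\bar x)\ge\varepsilon|a_s-a_\tau|\qquad\text{for all }s\in T\text{ with }|s-\tau|>2^{-k}.\tag{9}$$

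*Step 5: two close objectives with distant solutions.* The Slater condition gives $a_\tau\ne0$. Put $c:=a_\tau/|a_\tau|$, so that $x(c)=\bar x$. Let $u$ be a unit vector orthogonal to $c$, and let $\eta:=2^{-kH/4}$. For large $\nu$ and all $s\in T$,

$$S_s(\bar x+\varepsilon u)=S_s(\bar x)+\varepsilon(a_s-a_\tau)'u\ge-\eta^2,$$

by (9) when $|s-\tau|>2^{-k}$ and by (2) otherwise. Moving $\bar x+\varepsilon u$ slightly towards the Slater point $x^0$ yields a point

$$\tilde x=\bar x+\varepsilon u+O(\eta^2)\in F.$$

Let $\hat x:=x(c-\eta u)$. We have $c'(\hat x-\bar x)\ge0$ and $(c-\eta u)'\hat x\le(c-\eta u)'\tilde x$. Therefore

$$-\eta\,u'(\hat x-\bar x)\le(c-\eta u)'(\tilde x-\bar x)=-\eta\varepsilon+O(\eta^2).$$

Hence $|\hat x-\bar x|\ge\varepsilon-O(\eta)\ge\varepsilon/2$ for large $\nu$. The unit vector in the direction of $c-\eta u$ is within $\eta$ of $c$, so

$$\omega(2^{-kH/4})\ge\frac{\log k}{16C_2k}\qquad\text{for all large }k=16^\nu.$$

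Given a small $\delta$, take the least $k=16^\nu$ with $2^{-kH/4}\le\delta$. Then $k\asymp\log(1/\delta)$, and the lower bound follows because $\omega$ is non-decreasing. □

The event in Theorem 5.1 has probability tending to one as $\sigma\to0$ whenever the nominal system has a Slater point and a bounded feasible set, since such systems form an open set. On this event, Theorems 4.4 and 5.1 show that the solution map is continuous on the whole unit sphere and locally constant near almost every objective, but is not Hölder continuous of any order. We do not know whether $\omega(\delta)/\psi(\delta)$ has a limit, or whether uniform perfectness in Theorem 4.4 can be weakened to the absence of isolated points.
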